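# Saturation of the 1/(εhT) Law: How Far the Learning Rate Can Offset Group Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Lompo and Kenfack predict that $T$ steps of gradient descent with learning rate $h$ bring the error of a group of proportion $\varepsilon$ down to order $1/(\varepsilon hT)$. This suggests that a larger learning rate can repair any imbalance. We determine where the repair stops. We study full-batch training from zero on bounded, linearly separable distributions whose mass vanishes at the boundary with exponent $a>1$. Suppose that the label-signed features of the two groups have non-positive inner products and that $\varepsilon$ is small. Then, for all $h\ge\ln(1/\varepsilon)$ and $T\ge1/\varepsilon$, the minority error is, within constant factors,

$$\frac1{\varepsilon hT}+(\varepsilon T)^{-a/(a-1)}.$$

The second term is a lower bound for every schedule that never exceeds its first step size. Its exponent is $(d+1)/(d-1)$ for uniform distributions on ellipsoids in $\mathbb R^d$, and $d_r/(d_r-1)$ for an instance of Lompo and Kenfack's data model with $d_r\ge2$ relevant features. If the minority has a $C^\infty$ density, no such schedule improves on $1/(\varepsilon T)$ by any power. A lower bound on the boundary mass alone yields the exponent $a/(a-1)$ up to logarithms, so the examples are extremal.

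## 1 Introduction

When a spurious feature predicts the label on most of the training data, the remaining examples are learned slowly. Lompo & Kenfack (preprint, Theorem 4.1) quantify the delay for a linear softmax classifier. They state that, for large $T$,

$$\mathbb E_{\mathcal G_{\min}}[1-p_y]=\frac{\kappa_{\min}}{\varepsilon hT}+o\Big(\frac1{hT}\Big).\tag{1}$$

Their detailed argument (Theorem C.5) assumes $h=O(\ln T/(\varepsilon T))$.

Since $\varepsilon$ and $h$ enter the leading term only through their product, it is natural to try to remove this restriction and pay for imbalance with a larger learning rate. Recent results encourage the attempt. On a fixed finite dataset, a large constant learning rate drives the logistic loss to zero faster than any power of $T$ (Wen et al., 2026; Gong & Li, 2026).

Lompo and Kenfack, however, assume that margins have a density, and we show that continuous data behave differently. Our results use a boundary exponent $a>1$ and a conflict condition, both defined in Section 2.

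- **A floor.** For a small, conflicting minority with a regular boundary, every schedule without warm-up leaves an error of order at least $(\varepsilon T)^{-a/(a-1)}$ when $T\ge1/\varepsilon$ (Theorem 4.1).
- **A matching upper bound.** If both groups have boundary exponent exactly $a$, the lower bound is attained up to a constant for every $h\ge\ln(1/\varepsilon)$ (Theorem 4.2). In this range, the order predicted by (1) is correct precisely when $h=O((\varepsilon T)^{1/(a-1)})$.
- **Extremality.** A lower bound on the boundary mass alone gives the same exponent, up to logarithms (Theorem 4.3). An instance of Lompo and Kenfack's data model attains it (Proposition 4.5).

The floor also holds on random finite samples until it reaches the sampling error (Section 5).

## 2 Problem Setup

Let $\tilde x=(r,s)\in\mathbb R^d$ collect the relevant and spurious features, let $y\in\{\pm1\}$ be the label, and put $z=y\tilde x$. In group $g\in\{\mathrm{maj},\min\}$, the vector $z$ has law $\mu_g$ with compact support $\mathcal Z_g$. Write $\mathcal Z=\mathcal Z_{\rm maj}\cup\mathcal Z_{\min}$. The proportions are $\varepsilon_{\min}=\varepsilon\in(0,1/2]$ and $\varepsilon_{\rm maj}=1-\varepsilon$. The following assumption holds throughout.

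**Assumption 2.1 (Bounded separable data).** *There are a unit vector $u_*$ and $\gamma>0$ such that $\|z\|\le1$ and $\langle u_*,z\rangle\ge\gamma$ for all $z\in\mathcal Z$.*

With $\sigma(x)=1/(1+e^{-x})$, the group error and the loss are

$$E_g(w)=\mathbb E_g\,\sigma(-\langle w,z\rangle),\qquad \mathcal L(w)=\sum_g\varepsilon_g\,\mathbb E_g\ln\big(1+e^{-\langle w,z\rangle}\big).$$

Thus $E_g=\mathbb E_g[1-p_y]$ is the quantity in (1). Gradient descent is

$$w_0=0,\qquad w_{t+1}=w_t+h_t\sum_g\varepsilon_g\,\mathbb E_g\big[\sigma(-\langle w_t,z\rangle)\,z\big].\tag{2}$$

The difference of the two rows of a binary softmax classifier follows (2) with the learning rate doubled. A schedule is *without warm-up* if $0\le h_t\le h_0=:h$ for all $t$, with $h>0$. This includes constant and decaying schedules of any size.

**Definition 2.2 (Conflict).** *The groups* conflict *if $\langle z,z'\rangle\le0$ for all $z\in\mathcal Z_{\rm maj}$ and $z'\in\mathcal Z_{\min}$.*

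This describes a spurious feature that changes sign between the groups and outweighs the relevant one. For example, the balls of radius $1/16$ around $(e_1\pm2e_2)/4$ conflict.

Let $\mathcal W=\operatorname{conv}\mathcal Z_{\rm maj}+\operatorname{cone}\mathcal Z$, where $\operatorname{cone}$ denotes the convex conic hull. The first step of (2) gives the majority mean a coefficient $h(1-\varepsilon)/2\ge h/4$, so

$$w_t\in\tfrac h4\mathcal W\qquad\text{for all }t\ge1.\tag{3}$$

**Definition 2.3 (Boundary exponent).** *Let $a>1$.*

- *Group $g$ is* $a$-thick *if there is $c_0\in(0,1]$ such that, for all unit vectors $u$ and all $\delta\in(0,1]$,*
$$\mu_g\Big(\langle u,z\rangle\le\min_{z'\in\mathcal Z_g}\langle u,z'\rangle+\delta\Big)\ge c_0\delta^a.$$
- *Group $g$ is* $a$-regular *if there is $M$ such that $x\mapsto\mu_g(\langle w,z\rangle\le x)^{1/a}$ is $M$-Lipschitz for every $w\in\mathcal W$.*

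Thickness bounds the mass of a cap of depth $\delta$ from below by a multiple of $\delta^a$. Regularity implies the corresponding upper bound in the directions that training can reach.

Unless stated otherwise, the positive constants $c,C$, and those implicit in $\asymp$, depend only on $\gamma,a,c_0,M$. They never depend on $\varepsilon,h,T$.

## 3 Related Works

**Learning Speed of a Minority.** Law (1) builds on the fixed-step asymptotics of Soudry et al. (2018). Bachoc et al. (2025) and Lezane et al. (2026) bound the time that training needs before it accounts for a minority. We study the decay of the minority error at all later times, uniformly in the learning rate.

**Large Learning Rates.** On $n$ separable points, Wu et al. (2024) obtain loss $\tilde O(T^{-2})$ with $h\asymp T$, once $T$ exceeds a multiple of $n$. They also prove an $\Omega(1/T)$ lower bound, but only for runs whose loss decreases monotonically. Crawshaw & Liu (2026) allow arbitrarily large $h$ in dimension two. Wen et al. (2026) and Gong & Li (2026) obtain superpolynomial rates in general dimension for fixed $n$ and margin. These guarantees depend on $n$. Corollary 4.4 shows that no rate $T^{-1-\eta}$ with $\eta>0$ extends to all separable distributions. Adaptive steps (Zhang et al., 2025) and increasing schedules (Kale et al., 2026) lie outside our lower bound.

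**Closest Lower Bounds.** Tyurin (2025) identifies the limit $h\to\infty$ with a batch perceptron. He and Crawshaw & Liu (2026) construct datasets on which the first step misclassifies one point, and $\Omega(n)$ further steps are needed to correct it. We borrow this first-step overshoot. With $\varepsilon=1/n$, their bounds describe a plateau of length of order $1/\varepsilon$. To our knowledge, the power law after the plateau and its matching upper bounds are new.

**Tools.** Measuring progress by the accumulated error is the perceptron argument of Novikoff (1962), as used by Wu et al. (2024). Appendix D pays one logarithm per independent direction, as does the rank induction of Wen et al. (2026), but it does not need a finite support. Its final descent step follows Wu et al. (2024) and Crawshaw & Liu (2026).

## 4 Main Results

A heuristic explains the floor. The first step misclassifies the minority to a depth of order $h$. When the remaining depth is $h\delta$, a fraction $\delta^a$ of the minority contributes to the gradient, and each step reduces the depth by about $h\varepsilon\delta^a$. The learning rate cancels, leaving $\dot\delta\approx-\varepsilon\delta^a$.

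**Theorem 4.1 (Lower bound).** *Suppose that the groups conflict, the minority is $a$-regular, and $\varepsilon\le1/(8aM)$. For every schedule without warm-up and every $T\ge1$,*

$$E_{\min}(w_T)\ge\max\Big\{\frac1{2+2\varepsilon hT},\ (2+8aM\varepsilon T)^{-a/(a-1)}\Big\}.\tag{4}$$

*The misclassified fraction satisfies*

$$\mu_{\min}\big(\langle w_T,z\rangle\le0\big)^{1/a}\ge(2+8aM\varepsilon T)^{-1/(a-1)}-\frac{4aM}{h}.\tag{5}$$

One pair of distributions serves for all $h$ and $T$. The schedule may therefore be tuned with full knowledge of the data and the horizon.

Define

$$\Psi_T=\frac1{\varepsilon hT}+(\varepsilon T)^{-a/(a-1)}.$$

**Theorem 4.2 (Matching upper bound).** *Suppose that both groups are $a$-thick and $a$-regular. For every constant learning rate $h\ge\ln(1/\varepsilon)$, every $T\ge1$ and both groups,*

$$E_g(w_T)\le C\,\frac{\varepsilon}{\varepsilon_g}\,\Psi_T.$$

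*If, in addition, the groups conflict, $\varepsilon\le1/(8aM)$ and $T\ge1/\varepsilon$, then*

$$E_{\min}(w_T)\asymp\Psi_T\quad\text{for all }h\ge\ln(1/\varepsilon),\qquad\inf_{h>0}\max_gE_g(w_T)\asymp(\varepsilon T)^{-a/(a-1)}.\tag{6}$$

Without regularity, the loss may oscillate late in training. The next theorem shows that this costs at most logarithmic factors.

**Theorem 4.3 (Thickness alone suffices).** *Suppose that both groups are $a$-thick and the learning rate is a constant $h>0$. For $T\ge1$, put*

$$k=\min\{d,\lfloor2/\gamma^2\rfloor\},\qquad\Lambda=\ln(e+hT),\qquad\ell=\ln(e+\varepsilon T).$$

*(i) At least half of the iterations $0\le t<T$ satisfy*

$$\max_gE_g(w_t)\le C\Big[\frac{\ell^k\Lambda}{\varepsilon hT}+\Big(\frac{\ell^k}{\varepsilon T}\Big)^{a/(a-1)}\Big].$$

*(ii) If $\varepsilon hT\ge C(h+\Lambda)^a\Lambda^{k+1}$, then $w_T$ classifies all of $\mathcal Z$ correctly and $E_g(w_T)\le16/(\gamma^2\varepsilon_ghT)$.*

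*(iii) We have $\inf_{h>0}\max_gE_g(w_T)\le C\ln^C(e+T)\,(\varepsilon T)^{-a/(a-1)}$.*

When Theorems 4.1 and 4.3 both apply and $\varepsilon T$ exceeds a suitable power of $\ln T$, they identify a critical learning rate $h_*=(\varepsilon T)^{1/(a-1)}$. At a polylogarithmic factor below $h_*$, classification is perfect. Above a constant multiple of $h_*$, a fraction of order at least $(\varepsilon T)^{-a/(a-1)}$ of the minority is misclassified, by (5).

**Corollary 4.4 (Dimension and smoothness limit acceleration).** *Fix two conflicting group distributions. In each case below there is $\varepsilon_0>0$ such that the conclusion holds for $\varepsilon\le\varepsilon_0$ and $T\ge1/\varepsilon$, with constants depending on the distributions.*

*(a) If both groups are uniform on full-dimensional ellipsoids in $\mathbb R^d$, $d\ge2$, then (6) holds with $a=(d+1)/2$. The best constant learning rate gives worst-group error $\asymp(\varepsilon T)^{-(d+1)/(d-1)}$.*

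*(b) If the minority has a density in $C^\infty(\mathbb R^d)$, then for every $\eta>0$, every schedule without warm-up satisfies $E_{\min}(w_T)\ge c_\eta(\varepsilon T)^{-1-\eta}$.*

Since $\mathcal L\ge\varepsilon E_{\min}$, two balls in dimension four already rule out the rate $\tilde O(T^{-2})$.

**Proposition 4.5 (An extremal linear spurious correlation).** *For every $d_r\ge2$ there is a noise-free instance of Lompo and Kenfack's model, with $s=Ar$ on the majority and $s=Br$ on the minority, whose groups conflict and are both $d_r$-thick and $d_r$-regular. It meets their conditions on group separability, margin density and operator norm (Assumptions 2.3, C.1 and C.3). Hence (6) holds with $a=d_r$, for small $\varepsilon$ and $T\ge1/\varepsilon$.*

In this instance, $yr$ is uniform on a convex body in $\mathbb R^{d_r}$. Every separable noise-free instance of that kind is $d_r$-thick, whatever $A$ and $B$ are (Appendix E). By Theorem 4.3(iii), $d_r/(d_r-1)$ is therefore the exact worst-case exponent for this class.

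## 5 Impact of Saturation on Generalization

Now train on a finite set. It consists of arbitrary points of $\mathcal Z_{\rm maj}$ and $m$ independent draws from $\mu_{\min}$, which form a fraction $\varepsilon$ of the set. Write $\hat E_{\min}$ for the minority training error. Then $E_{\min}$ is the minority test error.

**Corollary 5.1.** *Suppose that the groups conflict, the minority is $a$-regular, and $\varepsilon\le1/(24aM)$. For $\delta\in(0,1)$, put*

$$\Delta=\frac{4\big((d+1)\ln(2m+1)+\ln(8/\delta)\big)}m,\qquad\beta_T=(2+24aM\varepsilon T)^{-a/(a-1)}.$$

*With probability at least $1-\delta$, for all schedules without warm-up and all $T\ge1$ with $\beta_T\ge2\Delta$,*

$$E_{\min}(w_T)\ge\beta_T,\qquad\hat E_{\min}(w_T)\ge\beta_T/4.$$

*In particular, the cross-entropy on the group-balanced test distribution is at least $\beta_T/2$.*

*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-\delta$, the true and empirical masses $P,\hat P$ of every affine halfspace satisfy $P-\hat P\le\sqrt{\Delta P}$ and $\hat P-P\le\sqrt{\Delta\hat P}$. Hence $P\le2\hat P+\Delta$ and $\hat P\le2P+\Delta$. Since

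$$\sigma(-\langle w,z\rangle)=\int\mathbb 1\{\langle w,z\rangle\le x\}\,\sigma'(x)\,dx,\tag{7}$$

the last two inequalities also hold between $E_{\min}(w)$ and $\hat E_{\min}(w)$, for all $w$.

While $E_{\min}(w_t)\ge\Delta$, a step raises the margin of any point of $\mathcal Z_{\min}$ by at most $\varepsilon h\hat E_{\min}(w_t)\le3\varepsilon hE_{\min}(w_t)$. Property (3) still holds. The recursion of Appendix B therefore applies with $3\varepsilon$ in place of $\varepsilon$, using the empirical majority mean in its first step. Induction gives $E_{\min}(w_t)\ge\beta_t\ge2\Delta$ for $1\le t\le T$. Finally, $\hat E_{\min}(w_T)\ge(\beta_T-\Delta)/2\ge\beta_T/4$. □

On such data, the superpolynomial rates known for finite samples can appear only after the floor has fallen to about $d/m$, up to a logarithm.

## 6 Discussion

**Warm-up escapes the floor.** Kale et al. (2026, Theorem 3.3) give a predetermined increasing schedule with $\mathcal L(w_T)\le CT^{2/3}e^{-cT^{1/3}}$ on every finite dataset satisfying Assumption 2.1. From $w_0=0$, the schedule and the constants depend only on $\gamma$. For fixed $T$, the law of large numbers carries this bound over to distributions. So the restriction on schedules in Theorem 4.1 cannot be dropped. On the data of Corollary 4.4(b), warm-up makes the difference between a stretched exponential rate and a rate no better than $T^{-1-o(1)}$.

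**Scope.** Our results do not contradict (1) for fixed $h$ and $T\to\infty$. They determine the range of $h$ in which its order is correct, and they do not identify $\kappa_{\min}$. We start from zero, whereas Assumption C.2 of Lompo and Kenfack prescribes a nonzero initialization. The lower bounds require conflict and small $\varepsilon$. Momentum and minibatches are not covered.

## References

F. Bachoc, J. Bolte, R. Boustany, and J.-M. Loubes. When majority rules, minority loses: bias amplification of gradient descent. *NeurIPS*, 2025.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

M. Crawshaw and M. Liu. Tight bounds for logistic regression with large stepsize gradient descent in low dimension. arXiv:2602.12471, 2026.

X. Gong and A. Li. Improved convergence of large stepsize gradient descent for logistic regression. arXiv:2610.06675, 2026.

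S. Kale, P. Manupriya, P. Marion, F. Bach, and A. Raj. Exponential convergence of (stochastic) gradient descent for separable logistic regression. arXiv:2602.18946, 2026.

C. Lezane, F. Bachoc, J. Bolte, and J.-M. Loubes. On the comparison of optimizers for imbalanced learning. arXiv:2610.06421, 2026.

B. A. Lompo and P. Kenfack. Characterizing gradient descent dynamics under spurious correlations. Preprint.

A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

I. J. Schoenberg and A. Cavaretta. Solution of Landau's problem concerning higher derivatives on the halfline. MRC Technical Summary Report 1050, 1970.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19(70):1–57, 2018.

A. Tyurin. From logistic regression to the perceptron algorithm: exploring gradient descent with large step sizes. *AAAI*, 2025. arXiv:2412.08424.

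H. Wen, K. Wen, and J. Teng. Tight transition time bounds for separable logistic regression at the edge of stability. arXiv:2610.01459, 2026.

J. Wu, P. L. Bartlett, M. Telgarsky, and B. Yu. Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.

R. Zhang, J. Wu, L. Lin, and P. L. Bartlett. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv:2504.04105, 2025.

# Appendix

## A Notations and Basic Estimates

An unsubscripted $\mathbb E$ refers to the mixture $\sum_g\varepsilon_g\mu_g$. Define the total error and the misclassification depth by

$$G(w)=\sum_g\varepsilon_gE_g(w),\qquad G_t=G(w_t),\qquad D(w)=\max_{z\in\mathcal Z}\,(-\langle w,z\rangle)_+.$$

Assumption 2.1 and the inequalities $\sigma(-x)\le\ln(1+e^{-x})\le2\sigma(-x)(1+(-x)_+)$ give

$$\gamma G\le\|\nabla\mathcal L\|\le G,\qquad G\le\mathcal L\le2G(1+D).\tag{8}$$

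**Lemma A.1 (Shifting the margins).** *Let group $g$ be $a$-regular, let $w\in\frac h4\mathcal W$, and put $\Phi(b)=\mathbb E_g\sigma(-\langle w,z\rangle-b)$. Then:*

*(i) $\Phi^{1/a}$ is $(4M/h)$-Lipschitz;*

*(ii) $\mathbb E_g\sigma'(\langle w,z\rangle)\le(4aM/h)\,E_g(w)^{1-1/a}$;*

*(iii) $E_g(w)^{1/a}\le\mu_g(\langle w,z\rangle\le0)^{1/a}+4aM/h$.*

*Proof.* The function $f(x)=\mu_g(\langle w,z\rangle\le x)^{1/a}$ is nondecreasing and $(4M/h)$-Lipschitz. By (7), $\Phi(b)^{1/a}$ is the norm of $f(\cdot-b)$ in $L^a(\sigma'(x)\,dx)$. Minkowski's inequality gives (i), and differentiation at $b=0$ gives (ii). For (iii), use $f(x)\le f(0)+(4M/h)x_+$ and $\int x_+^a\sigma'(x)\,dx\le\Gamma(a+1)\le a^a$. □

For a constant learning rate, define

$$q_t=\frac{\mathbb E[\sigma(-\langle w_t,z\rangle)z]}{G_t}\in\operatorname{conv}\mathcal Z,\qquad S_t=h\sum_{i<t}G_i.$$

Then $w_{t+1}-w_t=hG_tq_t$, and $S_t$ is strictly increasing. For $j<t$, the average direction $v_{j,t}=(w_t-w_j)/(S_t-S_j)$ belongs to $\operatorname{conv}\mathcal Z$.

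**Lemma A.2 (Path length).** *Let $\Lambda=\ln(e+hT)$ and $R=2(h+\Lambda)/\gamma^2$.*

*(i) If $j<t\le T$ and $S_t-S_j\ge1$, then $\langle v_{j,t},w_t\rangle\le\Lambda+S_t-S_j$.*

*(ii) For $t\le T$, we have $\|w_t\|\le S_t\le R$.*

*Proof.* Apply Jensen's inequality under the probability density $\sigma(-\langle w_i,z\rangle)/G_i$. Since $e^x\sigma(-x)\le1$, it gives $\langle q_i,w_i\rangle\le\ln(1/G_i)$. Put $\pi_i=hG_i/(S_t-S_j)$ for $j\le i<t$. A second application gives

$$\sum_i\pi_i\langle q_i,w_i\rangle\le\ln\frac{h(t-j)}{S_t-S_j}\le\Lambda.\tag{9}$$

Part (i) follows because $v_{j,t}=\sum_i\pi_iq_i$ and $\|w_t-w_i\|\le S_t-S_j$.

For (ii), we may assume $S_T\ge1$. Expanding the squared norm and using (9),

$$\gamma^2S_T^2\le\|w_T\|^2\le\sum_{i<T}hG_i\big(2\langle q_i,w_i\rangle+h\big)\le S_T(2\Lambda+h).\qquad\square$$

**Lemma A.3 (Error controls depth).** *If both groups are $a$-thick, then*

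$$D(w)\le\|w\|\min\Big\{1,\Big(\frac{2G(w)}{c_0\varepsilon}\Big)^{1/a}\Big\}.$$

*Proof.* Suppose that $D(w)>0$, and put $\delta=D(w)/\|w\|\le1$. In a group attaining the depth, the cap of depth $\delta$ in direction $w/\|w\|$ has non-positive margins. Hence $G(w)\ge\varepsilon c_0\delta^a/2$. □

## B Proof of Theorem 4.1

**Step 1: Bounding the gain of one step.** Let $\tilde w_0=\frac{h(1-\varepsilon)}2\mathbb E_{\rm maj}z$, and let $\tilde w_t=w_t$ for $t\ge1$. All these vectors lie in $\frac h4\mathcal W$. Put $E_t=E_{\min}(\tilde w_t)$. Conflict gives $E_0\ge1/2$.

For all $t\ge0$ and $z\in\mathcal Z_{\min}$,

$$\langle\tilde w_{t+1}-\tilde w_t,z\rangle\le\varepsilon hE_t.$$

For $t\ge1$, this holds because the majority term of (2) contributes at most zero. For $t=0$, the left side is at most $\varepsilon h/2\le\varepsilon hE_0$. Therefore $E_{t+1}\ge\Phi(\varepsilon hE_t)$, where $\Phi$ is the function of Lemma A.1 for the minority at $\tilde w_t$.

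**Step 2: Two bounds on the relative decrease.** Put $x_t=(1-E_{t+1}/E_t)_+$. For $b\ge0$ we have $\sigma(-x-b)\ge e^{-b}\sigma(-x)$, so $\Phi(b)\ge(1-b)E_t$. Lemma A.1(i) also gives

$$E_{t+1}\ge E_t\big(1-4M\varepsilon E_t^{1-1/a}\big)_+^a.$$

Using Bernoulli's inequality for the second bound, we obtain

$$x_t\le\varepsilon hE_t,\qquad x_t\le4aM\varepsilon E_t^{1-1/a}.\tag{10}$$

**Step 3: Summation.** The hypothesis $\varepsilon\le1/(8aM)$ gives $x_t\le1/2$, and it is used nowhere else. For $0<\beta\le1$, it follows that $E_{t+1}^{-\beta}\le E_t^{-\beta}(1+2x_t)$. Taking $\beta=1$ and $\beta=1-1/a$ and applying (10),

$$E_{t+1}^{-1}\le E_t^{-1}+2\varepsilon h,\qquad E_{t+1}^{-(1-1/a)}\le E_t^{-(1-1/a)}+8aM\varepsilon.$$

Summing from $E_0\ge1/2$ proves (4). Lemma A.1(iii) then gives (5). □

## C Proof of Theorem 4.2

**Step 1: A stability threshold independent of $h$.** Let $t\ge1$, and let $w$ lie on the segment $[w_t,w_{t+1}]\subset\frac h4\mathcal W$. Its margins differ from those of $w_t$ by at most $hG_t$. Lemma A.1(i) gives $E_g(w)^{1/a}\le E_g(w_t)^{1/a}+4MG_t$. By Minkowski's inequality over the two groups,

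$$G(w)^{1/a}\le G_t^{1/a}+4MG_t\le(1+4M)G_t^{1/a}.$$

Lemma A.1(ii) and concavity now yield

$$h\|\nabla^2\mathcal L(w)\|\le4aM\,G(w)^{1-1/a}\le4aM(1+4M)^{a-1}G_t^{1-1/a}.$$

Thus there is a constant $G_*>0$ such that $G_t\le G_*$ implies $0\preceq h\nabla^2\mathcal L\preceq I$ along the segment. In that case,

$$\|\nabla\mathcal L(w_{t+1})\|\le\|\nabla\mathcal L(w_t)\|,\qquad\mathcal L(w_{t+1})\le\mathcal L(w_t)-\tfrac h2\|\nabla\mathcal L(w_t)\|^2.\tag{11}$$

The first inequality holds because $\nabla\mathcal L(w_{t+1})=(I-h\bar H)\nabla\mathcal L(w_t)$, where $\bar H$ is the average Hessian on the segment. The second is Taylor's formula.

**Step 2: Stability begins after a constant number of steps.** Since $h\ge\ln2$, Lemma A.2(ii) gives $\sum_{i<t}G_i\le C(1+\ln t)$ for all $t\ge1$. Hence there is a constant integer $\tau$ such that $G_i\le\gamma G_*$ for some $1\le i\le\tau$. By induction using (8) and (11),

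$$G_t\le\|\nabla\mathcal L(w_i)\|/\gamma\le G_*\qquad(t\ge i).$$

So (11) holds for all $t\ge\tau$.

**Step 3: Doubling the time.** Put $\eta_t=\|\nabla\mathcal L(w_t)\|/\varepsilon$ and $\Lambda_t=\ln(e+ht)$. For $t\ge\tau$, sum (11) from $t$ to $2t-1$, then use (8) and Lemmas A.2 and A.3:

$$\tfrac12ht\,\varepsilon^2\eta_{2t}^2\le\mathcal L(w_t)\le C\varepsilon\eta_t\big(1+(h+\Lambda_t)\eta_t^{1/a}\big).\tag{12}$$

Write $\omega=\varepsilon ht$. The hypothesis on $h$ gives

$$\Lambda_t\le\ln(1/\varepsilon)+\ln(e+\omega)\le C(h+\omega^{1/a}).$$

Consequently,

$$\frac1\omega\le\Psi_t,\qquad\frac{h+\Lambda_t}{\omega}\le C\Big(\frac1{\varepsilon t}+\omega^{-(1-1/a)}\Big)\le C\Psi_t^{1-1/a}.$$

Put $\chi_t=\eta_t/\Psi_t$. Since $\Psi_{2t}\ge2^{-a/(a-1)}\Psi_t$, inequality (12) becomes

$$\chi_{2t}^2\le C_1\big(\chi_t+\chi_t^{1+1/a}\big).$$

**Step 4: Conclusion.** For $1\le t\le\tau$, we have $\eta_t\le1/\varepsilon\le\tau^{a/(a-1)}\Psi_t$. Because $1+1/a<2$, we can choose $C_*\ge\tau^{a/(a-1)}$ with $C_1(C_*+C_*^{1+1/a})\le C_*^2$. Induction gives $\chi_t\le C_*$ at all times $t=2^j\tau$.

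Since $\eta_t$ is nonincreasing from $\tau$ on, $\eta_T\le C\Psi_T$ for every $T\ge1$. By (8), $\varepsilon_gE_g(w_T)\le\varepsilon\eta_T/\gamma$, which proves the upper bound. Together with Theorem 4.1, it gives the first part of (6). For the second part, let $h\to\infty$ in the upper bound and use (4) for all $h>0$. □

## D Proof of Theorem 4.3

We count the iterations whose error is large. Let $R$ be as in Lemma A.2, put $K=6/\gamma^2$, and fix $b\ge\Lambda$.

### D.1 Counting Iterations of Small Depth

Call real numbers $x_0>x_1>\dots>x_l$ a *chain of length $l$* if $x_0-x_1\ge b$ and $x_0-x_{j+1}\ge K(x_0-x_j)$ for $1\le j<l$. A single point is a chain of length zero.

**Lemma D.1.** *Every chain in $X=\{S_t:t<T,\ D(w_t)\le b\}$ has length at most $k$.*

*Proof.* Write $x_j=S_{t_j}$, $\theta_j=x_0-x_j$ and $v_j=v_{t_j,t_0}$. For $1\le j<i\le l$, Lemma A.2(i) and $D(w_{t_i})\le b$ give

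$$\theta_i\langle v_j,v_i\rangle=\langle v_j,w_{t_0}\rangle-\langle v_j,w_{t_i}\rangle\le\Lambda+\theta_j+b\le3\theta_j.$$

Hence $\langle v_j,v_i\rangle\le3/K=\gamma^2/2$. Each $v_j$ has norm at most one and satisfies $\langle u_*,v_j\rangle\ge\gamma$. Therefore

$$l^2\gamma^2\le\Big\|\sum_jv_j\Big\|^2\le l+l^2\gamma^2/2,$$

so $l\le2/\gamma^2$.

The $v_j$ are also linearly independent. A nontrivial relation would have the form $v=\sum_{i\in P}c_iv_i=\sum_{j\in Q}c_jv_j$, with positive coefficients and disjoint index sets. Both sets are nonempty because $\langle u_*,v_j\rangle>0$. Writing $c_P,c_Q$ for the coefficient sums, we would get $\gamma^2c_Pc_Q\le\|v\|^2\le\gamma^2c_Pc_Q/2$, which is impossible. Thus $l\le d$. □

**Lemma D.2.** *For every $\theta>0$,*

$$\#\{t<T:D(w_t)\le b,\ G_t>\theta\}\le C\ln^k(e+h/b)\Big(1+\frac b{h\theta}\Big).$$

*Proof.* Put $J=1+\lfloor K\ln(1+R/b)\rfloor$. We claim that a set $Y\subset[0,R]$ with pairwise distances at least $b$, and with no chain longer than $l$, has at most $(J+1)^l$ points.

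For $l=0$ this is clear, since two points would form a chain of length one. For $l\ge1$, let $x_*=\min Y$ and $\lambda=K/(K-1)\ge e^{1/K}$. The remaining points lie in the $J$ shells

$$b\lambda^j\le x-x_*<b\lambda^{j+1},\qquad0\le j<J.$$

Points $x_0\ge x$ in the same shell satisfy $x_0-x_*\ge K(x_0-x)$ and $x_0-x_*\ge b$. Appending $x_*$ therefore lengthens any chain within a shell. By induction, $|Y|\le1+J(J+1)^{l-1}\le(J+1)^l$, proving the claim.

Take $Y$ to be a maximal subset of $X$ with pairwise distances at least $b$. Since $R/b\le2(1+h/b)/\gamma^2$, Lemma D.1 gives $|Y|\le C\ln^k(e+h/b)$. The values $S_t$ of the counted iterations lie within distance $b$ of $Y$ and are more than $h\theta$ apart. There are at most $|Y|(1+2b/(h\theta))$ of them. □

### D.2 Counting Iterations of Large Error

**Proposition D.3.** *For $0<\eta\le1$,*

$$N(\eta):=\#\{t<T:G_t>\varepsilon\eta\}\le C\ln^k(e+1/\eta)\Big(\frac\Lambda{\varepsilon h\eta}+\frac1{\varepsilon\eta^{1-1/a}}\Big).$$

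*Proof.* Let $\eta_j=2^j\eta$ for $j\ge0$. Since $G_t<1$, only indices with $\varepsilon\eta_j<1$ matter. If $\varepsilon\eta_j<G_t\le2\varepsilon\eta_j$, then Lemmas A.2 and A.3 give

$$D(w_t)\le b_j:=C_2(\Lambda+h\eta_j^{1/a})$$

for a constant $C_2\ge1$. Apply Lemma D.2 with $b=b_j$ and $\theta=\varepsilon\eta_j$. We have $h/b_j\le1/\eta$ and $1\le(\varepsilon\eta_j)^{1/a-1}\le\varepsilon^{-1}\eta_j^{1/a-1}$. So the number of these iterations is at most

$$C\ln^k(e+1/\eta)\Big(\frac\Lambda{\varepsilon h\eta_j}+\frac1{\varepsilon\eta_j^{1-1/a}}\Big).$$

Both terms sum geometrically in $j$, because $a>1$. □

### D.3 Conclusion of the Proof

**Part (i).** For a constant $C_3\ge1$, set

$$\eta=\frac{C_3\ell^k\Lambda}{\varepsilon hT}+\Big(\frac{C_3\ell^k}{\varepsilon T}\Big)^{a/(a-1)}.$$

If $\eta>1$, there is nothing to prove. Otherwise $\ln(e+1/\eta)\le\frac a{a-1}\ell$, and Proposition D.3 gives $N(\eta)\le T/2$ when $C_3$ is large. At all other iterations, $\max_gE_g(w_t)\le G_t/\varepsilon\le\eta$.

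**Part (ii).** Put $\eta_0=c_0R^{-a}/4$. We first show that

$$\|w\|\le R\ \text{ and }\ G(w)\le\varepsilon\eta_0\quad\Longrightarrow\quad\langle w,z\rangle>0\ \text{ for all }z\in\mathcal Z.\tag{13}$$

If some margin were non-positive, thickness with $\delta=1/R$ would give mass at least $c_0R^{-a}$ to margins at most one in that group. Then $G(w)\ge\varepsilon c_0R^{-a}\sigma(-1)>\varepsilon\eta_0$, a contradiction.

Since $\ln(e+2/\eta_0)\le C\Lambda$ and $R\ge h$, Proposition D.3 gives

$$N(\eta_0/2)\le\frac{C\Lambda^{k+1}(h+\Lambda)^a}{\varepsilon h}.$$

This is at most $T/2$ when the constant in the hypothesis is large enough. Some $t_0\le T/2$ then satisfies $G_{t_0}\le\varepsilon\eta_0/2$. By (13) and (8), $\mathcal L(w_{t_0})\le\varepsilon\eta_0$.

Suppose that $t<T$ and $\mathcal L(w_t)\le\varepsilon\eta_0$. Then $hG_t\le h\eta_0\le1/8$. Margins change by at most $1/8$ along the next step, so $\|\nabla^2\mathcal L\|\le G\le e^{1/8}G_t\le1/h$ on that segment. Also, (13) and (8) give $\mathcal L(w_t)\le2G_t$. Hence

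$$\mathcal L(w_{t+1})\le\mathcal L(w_t)-\tfrac h2\|\nabla\mathcal L(w_t)\|^2\le\mathcal L(w_t)-\tfrac{h\gamma^2}8\mathcal L(w_t)^2.$$

By induction, $1/\mathcal L(w_t)$ grows by at least $h\gamma^2/8$ at each step from $t_0$ to $T$. Thus $\varepsilon_gE_g(w_T)\le\mathcal L(w_T)\le16/(\gamma^2hT)$, and (13) applies to $w_T$.

**Part (iii).** Put $\ell'=\ln(e+T)$, and choose $h^{a-1}=\varepsilon T/(C_4\ell'^{\,k+1})$ with $C_4\ge1$ large. Then $\Lambda\le\frac a{a-1}\ell'$. If $h\ge\ell'$, the hypothesis of (ii) holds and gives the claim. Otherwise $\varepsilon T\le C_4\ell'^{\,k+a}$, and the claim follows from $E_g\le1$. □

## E The Examples

Every $w\in\mathcal W$ has norm at least $\gamma$. A Lipschitz bound that is uniform over unit vectors therefore implies regularity.

### E.1 Proof of Corollary 4.4

**Part (a).** Let $a=(d+1)/2$. For a unit vector $u$, the projection of the uniform law on an ellipsoid is a translate of $l_uU$. Here $l_u$ lies between the shortest semi-axis and one, and $U$ has density proportional to $(1-x^2)^{a-1}$ on $[-1,1]$.

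On that interval, the distribution function of $U$ satisfies $F(x)\asymp(1+x)^a$ and $F'(x)\le C(1+x)^{a-1}$. The first estimate gives thickness. Together they bound $(F^{1/a})'$, which gives regularity. Theorem 4.2 applies.

**Part (b).** Fix an integer $a\ge2$. For a unit vector $u$, let $F(x)=\mu_{\min}(\langle u,z\rangle\le x)$. The density is smooth and compactly supported, so $\|F^{(a)}\|_\infty$ is bounded uniformly in $u$. The Landau–Kolmogorov inequality on a half-line (Schoenberg & Cavaretta, 1970) states that

$$\|F'\|_\infty\le C_a\|F\|_\infty^{1-1/a}\|F^{(a)}\|_\infty^{1/a}.$$

Apply it on $(-\infty,x]$, where the supremum of $F$ is $F(x)$. This gives $F'(x)\le CF(x)^{1-1/a}$. The minority is therefore $a$-regular for every integer $a\ge2$, with some constant $M_a$.

Set $\varepsilon_0=\min\{1/2,1/(16M_2)\}$. Inequality (10) with $a=2$ ensures $x_t\le1/2$. Step 3 of Appendix B then applies to every integer $a\ge2$ with this same $\varepsilon_0$. Choose $a$ such that $1/(a-1)\le\eta$. □

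### E.2 Convex Bodies Are Thick

Let $\mu_g$ be uniform on an $n$-dimensional compact convex subset of the unit ball, with $n\ge2$. Let $z_*$ minimize $\langle u,\cdot\rangle$ on it. The set $z_*+\frac\delta2(\mathcal Z_g-z_*)$ lies in the cap of depth $\delta$ and has mass $(\delta/2)^n$. Hence the group is $n$-thick.

If $yr$ is uniform on a convex body in $\mathbb R^{d_r}$, this applies with $n=d_r$ to $y(r,Ar)$ and $y(r,Br)$, for any $A$ and $B$.

### E.3 Proof of Proposition 4.5

**Step 1: Construction.** Write $n=d_r$. In $\mathbb R^n$, set

$$f_1=e_1+(n+2)e_2,\qquad f_j=e_j\ \ (j\ge2),\qquad p=(-(n+1),1,\dots,1).$$

Let $\zeta$ be uniform on $[0,1]^n$, and let $y$ be an independent uniform sign. In both groups, take $r=y\rho$ with $\rho=e_1+\sum_j\zeta_jf_j$. Then

$$\langle p,f_j\rangle=1,\qquad-(n+1)\le\langle p,\rho\rangle\le-1.$$

With $\mathbf 1$ the all-ones vector, define injective maps into $\mathbb R^{n+3}$ by

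$$Ar=\big(r,\ \langle p,r\rangle,\ \nu_{\rm maj}\langle\mathbf 1,r\rangle,\ 0\big),\qquad Br=\big(-r,\ -\langle p,r\rangle,\ 0,\ \nu_{\min}\langle\mathbf 1,r\rangle\big),$$

where $\nu_{\min}=n$ and $\nu_{\rm maj}=2\|B\|+1\ge n$.

**Step 2: The conditions of Lompo and Kenfack.** The label is $\operatorname{sign}r_1$, and the law of $r$ given $y$ does not depend on the group. The support of $\rho$ contains $e_1$ and lies in $\{\rho_1\ge1\}$, so the hard-margin solution on the relevant features is $\mathbf v=e_1$. The margin $y\langle\mathbf v,r\rangle$ is uniform on $[1,2]$, as their Assumption C.1 requires.

The open sets $\mathcal S_1=\{|s_{n+2}|>\nu_{\rm maj}-\frac12\}$ and $\mathcal S_2=\{|s_{n+2}|<\frac12\}$ contain the spurious features of the two groups. Their distance is $2\|B\|$. This gives Assumption 2.3 and the inequality $\|B\|\le d(\mathcal S_1,\mathcal S_2)\|\mathbf v\|/2$ of Assumption C.3.

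**Step 3: Conflict.** Let $z_{\rm maj}(\rho)=(\rho,A\rho)$ and $z_{\min}(\rho)=(\rho,B\rho)$. For all $\rho,\rho'\in\mathbb R^n$,

$$\begin{aligned}\langle z_{\rm maj}(\rho),z_{\min}(\rho')\rangle&=-\langle p,\rho\rangle\langle p,\rho'\rangle,\\ \langle z_g(\rho),z_g(\rho')\rangle&=2\langle\rho,\rho'\rangle+\langle p,\rho\rangle\langle p,\rho'\rangle+\nu_g^2\langle\mathbf 1,\rho\rangle\langle\mathbf 1,\rho'\rangle.\end{aligned}$$

The first expression is negative on the supports, so the groups conflict.

**Step 4: Boundary exponent.** Both expressions are symmetric in $\rho$ and $\rho'$. Take $\rho$ in the support and $\rho'=f_j$. The first is then at least one, and the second is at least $n^2-(n+1)\ge1$. Hence, for $w\in\mathcal W$, the margin in either group is a constant plus $\sum_jb_j\zeta_j$, with every $b_j\ge1$.

Let $F(x)=\mathbb P(\sum_jb_j\zeta_j\le x)$. By the Brunn–Minkowski inequality, $F^{1/n}$ is concave on $[0,\infty)$. It is nondecreasing, vanishes for $x\le0$, and equals $x/(n!\prod_jb_j)^{1/n}$ for small $x>0$. It is therefore $1$-Lipschitz, so both groups are $n$-regular.

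Finally, divide all features by a constant so that $\|z\|\le1$. This changes $M$ by a constant factor and preserves conflict and the conditions of Step 2. Assumption 2.1 holds with $u_*=e_1$, and both groups are $n$-thick by Section E.2. Theorem 4.2 completes the proof. □
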